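\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\T}{^{\sf T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\widetilde}
\newenvironment{proof}{\par\textbf{Proof}\ }{$\ \ \square$\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A dimension threshold and worst-case rates for the general parameterized proximal point algorithm in latent variable graphical model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\bigskip
{\noindent\bf Abstract}\vskip 1mm
{\small
The general parameterized proximal point algorithm (GR-PPA) of Bai, Li, Dai and Li has an ergodic $\cO(1/k)$ guarantee, but it was much faster in their experiments on latent variable Gaussian graphical model selection. We study how far the guarantee can be improved on this model. Let $n$ be the number of observed variables, and let $\nu$ and $\mu$ be the weights of the $l_1$ and trace penalties. For all fixed admissible parameters, GR-PPA converges linearly for every covariance matrix if $n<3+3\mu/(2\nu)$. When $\mu\ge3\nu$, this threshold is correct to within one, and it is exact if $\mu/\nu$ is also an integer. For the weights used in those experiments, linear convergence always holds for $n\le17$ and can fail for $n=18$. In every dimension the non-ergodic residual is $o(1/k)$, and convergence is linear for almost every covariance matrix. On the other hand, for all weights we construct positive definite covariance matrices for which the solution is unique and the error has the exact order $k^{-1/(2^{m+1}-2)}$, where $m$ grows linearly with $n$. This holds for all fixed admissible parameters and for a set of starting points of density one at the solution. Together with our upper bound, it shows that for fixed weights the worst-case exponent of the error is $2^{-\Theta(n)}$.\par}
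\bigskip
\hrule
\bigskip

\section{Introduction}

We write $\mathbb S^n$ for the space of real symmetric matrices of order $n$ and $\mathbb S^n_+$ for its positive semidefinite cone. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, and $\|S\|_1=\sum_{i,j}|S_{ij}|$. A self-adjoint positive definite operator $G$ defines the norm $\|w\|_G=\sqrt{\langle w,Gw\rangle}$ and the distance $\dist_G$. A set has \emph{density one} at a point if the fraction of a ball about that point which it occupies tends to one as the radius tends to zero.

The Latent Variable Gaussian Graphical Model Selection (LVGGMS) problem \cite{CPW,MXZ} reads
\begin{equation}\label{prob}
\begin{array}{ll}
\min & F(X,S,L)=\langle X,C\rangle-\log\det X+\nu\|S\|_1+\mu\tr L\\
\textrm{s.t.} & X-S+L=0,\quad X\succ0,\quad L\succeq0,
\end{array}
\end{equation}
with variables in $\mathbb S^n$. We impose only the following condition on the data.

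\begin{assumption}\label{ass}
The weights $\nu,\mu$ are positive and the covariance matrix $C$ belongs to $\mathbb S^n_+$.
\end{assumption}

Extending \cite{BZL}, Bai, Li, Dai and Li \cite{BLDL} proposed a relaxed, parameterized Proximal Point Algorithm (PPA) for multi-block convex programs, called GR-PPA. They proved convergence and an ergodic $\cO(1/k)$ rate, and left the non-ergodic rate open. Their application is (\ref{prob}) with $n=100$ and $(\nu,\mu)=(0.005,0.05)$, where about twelve digits were obtained in a little over two hundred iterations. This suggests that GR-PPA might always converge linearly on (\ref{prob}).

For general monotone problems, Gu and Yang found the exact ergodic rate of the relaxed PPA \cite{GYerg}, and showed that the residual of the PPA has worst-case order $k^{-1/2}$ \cite{GY}. Better rates need structure. Davis and Yin \cite{DY} obtained an $o(1/k)$ residual for Douglas--Rachford splitting with one smooth function and a restricted step size. Zhou and So \cite{ZS} proved a Lipschitzian error bound for nuclear norm regularization under a strict complementarity condition, and showed that it can fail without that condition. For splitting methods in semidefinite programming, local linear convergence is known under conditions such as strict complementarity \cite{KJY,Jiang}, and regions of slow progress are constructed in \cite{KY}. Without regularity one has Sturm's H\"older error bound \cite{Sturm}, whose exponent depends on the singularity degree. It gives sublinear rates for alternating projections \cite{DLW}, which Ochiai, Sekiguchi and Waki \cite{OSW} showed to be attained for degree two. Tanigawa \cite{Tan} constructed matrix completion problems whose degree grows linearly with their order.

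In these negative examples the linear constraints or measurements can be chosen. In (\ref{prob}) the constraint is fixed and, once the weights are given, only $C$ is free. We know of no earlier result deciding whether, or in which dimensions, linear convergence can fail on this model. Put
\[
N=2+\mu/\nu .
\]
We prove the following for every fixed admissible choice of the parameters of GR-PPA. The constants in all rates depend on the data, the parameters and the starting point.
\begin{itemize}
\item If $n<3N/2$, convergence is linear for every $C$ and every starting point, without uniqueness or strict complementarity. If $\mu\ge3\nu$, it can fail as soon as $n\ge\lceil N\rceil+\lceil N/2\rceil$ (Theorem \ref{threshold}). The threshold comes from the packing bound of Bukh and Cox \cite{BC} for $n$ lines in $\mathbb R^{n-2}$.
\item For every $n\ge2$ and every $C$, the error is $\cO(k^{-1/(2^n-2)})$ and the residual is $o(1/k)$. For almost every $C$, convergence is linear (Theorem \ref{upper}).
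\item For all weights and $1\le m\le n/(2N+8)$, some $C\succ0$ gives a unique solution and an error of exact order $k^{-1/(2^{m+1}-2)}$, from a set of starting points of density one at the solution (Theorem \ref{lower}). With the dimension and weights of \cite{BLDL}, the construction gives the order $k^{-1/30}$.
\end{itemize}

Section 2 proves the upper bounds and a criterion for slow convergence. Section 3 constructs the examples and determines their rates. Section 4 lists what remains open.

\section{Main results}

\subsection{GR-PPA and the dual slack matrix}

Write $u=(X,S,L)$, $w=(u,\lambda)\in(\mathbb S^n)^4$ and $\cA u=X-S+L$. Let $\phi(u)=F(u)$ if $X\succ0$ and $L\succeq0$, and $\phi(u)=+\infty$ otherwise. For $\tau>0$, set
\[
\mathcal L(w)=\phi(u)-\tau\langle\lambda,\cA u\rangle,\qquad \mathcal J(w)=\tau(-\lambda,\lambda,-\lambda,\cA u).
\]
Given $w^k$ and $\gamma\in(0,2)$, GR-PPA computes $\wt w^k$ and $w^{k+1}$ from
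\begin{equation}\label{ppa}
\begin{aligned}
&\phi(u)-\phi(\wt u^k)+\langle w-\wt w^k,\mathcal J(\wt w^k)+G(\wt w^k-w^k)\rangle\ge0\quad\forall\,w,\\
&w^{k+1}=w^k+\gamma(\wt w^k-w^k).
\end{aligned}
\end{equation}
In \cite{BLDL}, $G$ acts blockwise as
\[
\begin{bmatrix}
\sigma_1+\frac{\varepsilon^2-1}{s}&0&0&-\varepsilon\\
0&\sigma_2+\frac{\tau^2-1}{s}&0&\tau\\
0&0&\sigma_3+\frac{\tau^2-1}{s}&-\tau\\
-\varepsilon&\tau&-\tau&s
\end{bmatrix},
\]
and the parameter region there makes it positive definite. Their implementation stores $\lambda-\frac{\tau+\varepsilon}{s}\cA u$ instead of $\lambda$, which is an invertible linear change of variables. We use only positive definiteness. Thus we call the parameters \emph{admissible} if $\tau>0$, $\gamma\in(0,2)$, and $G$ is any fixed self-adjoint positive definite operator on $(\mathbb S^n)^4$. The iteration is well defined, since its first step evaluates a resolvent of a maximal monotone operator.

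On the feasible set, $F\ge-\log\det X+\nu\tr X+(\mu+\nu)\tr L$, so the optimal value $F^*$ is attained. The feasible point $(I,2I,I)$ is interior to the domain of $\phi$, so the set $\Omega^*$ of saddle points of $\mathcal L$ is nonempty. By strict convexity the component $X^*$ is unique. Stationarity in $X$ then shows that $\lambda^*$ is unique. Define
\[
Y=-\tau\lambda^*=(X^*)^{-1}-C,\qquad Z=\mu I+Y,\qquad
\mathcal S=\{S:\langle Y,S\rangle=\nu\|S\|_1\}.
\]
The other optimality conditions are
\begin{equation}\label{kkt}
|Y_{ij}|\le\nu,\quad S^*\in\mathcal S,\quad Z\succeq0,\quad L^*\succeq0,\quad ZL^*=0,\quad S^*=X^*+L^*.
\end{equation}
The cone $\mathcal S$ is polyhedral. It is described by
\begin{equation}\label{cone}
S_{ij}\ge0\ \text{ if }Y_{ij}>-\nu,\qquad S_{ij}\le0\ \text{ if }Y_{ij}<\nu .
\end{equation}
Since $S^*_{ii}>0$, we have $Y_{ii}=\nu$. Hence the dual slack matrix $Z$ satisfies
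\begin{equation}\label{Z}
Z\succeq0,\qquad Z_{ii}=\mu+\nu=(N-1)\nu,\qquad |Z_{ij}|\le\nu\quad(i\ne j).
\end{equation}
Let $r=\dim\ker Z$, and let the columns of $V\in\mathbb R^{n\times r}$ be a basis of $\ker Z$. With
\[
W(M)=(X^*,\,X^*+VMV\T,\,VMV\T,\,\lambda^*),\qquad
\mathcal P=\{M\in\mathbb S^r:X^*+VMV\T\in\mathcal S\},
\]
we obtain $\Omega^*=W(\mathcal P\cap\mathbb S^r_+)$. If $r=0$, then $VMV\T$ means the zero matrix.

By (\ref{Z}), $Z$ is the Gram matrix of $n$ vectors of equal length in $\mathbb R^{n-r}$ with small inner products. This limits $r$. The first bound below is Welch's \cite{Welch}, and the second is due to Bukh and Cox \cite{BC}. We include short proofs, following their ideas.

\begin{lemma}\label{nullity}
If $Z$ satisfies (\ref{Z}), then $r\le n(n-1)/\big((N-1)^2+n-1\big)$. If $r\ge2$, then $n\ge3N/2$.
\end{lemma}
\begin{proof}
The first claim follows from $n-r\ge(\tr Z)^2/\|Z\|^2$.

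For the second, let $P$ be the orthogonal projector onto a plane in $\ker Z$. Then
\[
0=\langle Z,P\rangle\ge2(\mu+\nu)-\nu(\|P\|_1-2),
\]
so $\|P\|_1\ge2N$. Writing the rows of an orthonormal basis matrix of the plane in polar coordinates gives $P_{jl}=a_ja_l\cos(\theta_j-\theta_l)$, where $a_j\ge0$, $\sum a_j^2=2$ and $\sum a_j^2e^{2\mathrm i\theta_j}=0$. For $|x|\le1$ we have $(x^2-\frac14)^2\le\frac94(|x|-\frac12)^2$. With $x=\cos\theta$, this becomes
\[
|\cos\theta|\le\tfrac23+\tfrac7{18}\cos2\theta-\tfrac1{18}\cos4\theta .
\]
Since $\sum_{j,l}a_ja_l\cos4(\theta_j-\theta_l)\ge0$, it follows that
\[
\|P\|_1\le\tfrac23\Big(\big|\textstyle\sum a_j\big|^2+\big|\sum a_je^{2\mathrm i\theta_j}\big|^2\Big).
\]
The vectors $(a_j)$ and $(a_je^{2\mathrm i\theta_j})$ are orthogonal in $\mathbb C^n$ and have squared norm $2$. Bessel's inequality for the all-ones vector bounds the last bracket by $2n$. Hence $2N\le4n/3$.
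\end{proof}

\subsection{Convergence analysis of GR-PPA}

On the domain of $\phi$, the gap $g(u)=\mathcal L(u,\lambda^*)-F^*$ is a sum of three nonnegative terms:
\begin{equation}\label{gap}
g(u)=\psi(X)+\big(\nu\|S\|_1-\langle Y,S\rangle\big)+\langle Z,L\rangle,
\end{equation}
where $\psi(X)=\langle(X^*)^{-1},X-X^*\rangle-\log\det X+\log\det X^*$. Put
\[
e^k=w^k-\wt w^k,\quad \rho_k=\|e^k\|_G,\quad d_k=\dist_G(w^k,\Omega^*),\quad
h_k=2\gamma g(\wt u^k)+\gamma(2-\gamma)\rho_k^2 .
\]
We call $d_k$ the \emph{error} and $\rho_k$ the \emph{residual}. The next inequality is the one behind the ergodic bound of \cite{BLDL}.

\begin{lemma}\label{basic}
If $u$ is feasible for (\ref{prob}) and $w=(u,\lambda^*)$, then
\begin{gather}
g(\wt u^k)-g(u)\le\langle\wt w^k-w,Ge^k\rangle,\label{vi}\\
\|w^{k+1}-w\|_G^2+h_k\le\|w^k-w\|_G^2+2\gamma g(u).\label{key}
\end{gather}
\end{lemma}
\begin{proof}
By skew-symmetry and $\cA u=0$, we have $\langle w-\wt w^k,\mathcal J(\wt w^k)\rangle=\tau\langle\lambda^*,\cA\wt u^k\rangle$. Thus (\ref{ppa}) gives (\ref{vi}). Now use
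\[
\|w^{k+1}-w\|_G^2=\|w^k-w\|_G^2-2\gamma\langle\wt w^k-w,Ge^k\rangle-\gamma(2-\gamma)\rho_k^2
\]
to obtain (\ref{key}).
\end{proof}

In particular, $\|w^k-w^*\|_G$ is nonincreasing for every $w^*\in\Omega^*$, and
\begin{equation}\label{fejer}
h_k\le d_k^2-d_{k+1}^2,\qquad g(\wt u^k)\le d_k\rho_k .
\end{equation}
All iterates are therefore bounded. The matrices $\wt X^k$ lie in a sublevel set of $\psi$, which is a compact convex set of positive definite matrices. On this set $\psi$ is strongly convex and inversion is Lipschitz. In this subsection, constants depend only on the data, the parameters and a bound on $\|w^0\|$.

\begin{lemma}\label{reduce}
There is a bounded sequence $M^k\in\mathbb S^r_+$ such that
\[
w^k=W(M^k)+\cO(h_k^{1/2}),\qquad \dist(X^*+VM^kV\T,\mathcal S)=\cO(h_k^{1/2}).
\]
\end{lemma}
\begin{proof}
The $X$- and $\lambda$-components of (\ref{ppa}) give
\begin{equation}\label{rows}
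(Ge^k)_X=C-(\wt X^k)^{-1}-\tau\wt\lambda^k,\qquad (Ge^k)_\lambda=\tau\cA\wt u^k .
\end{equation}
Both $e^k$ and $\wt X^k-X^*$ are $\cO(h_k^{1/2})$, the latter by (\ref{gap}). By (\ref{rows}), so are $\wt\lambda^k-\lambda^*$ and $\cA\wt u^k$.

Let $\Pi$ be the orthogonal projector onto $\ker Z$. Then
\[
\|(\wt L^k)^{1/2}(I-\Pi)\|^2=\cO(\langle Z,\wt L^k\rangle)=\cO(h_k),
\]
so $\wt L^k=\Pi\wt L^k\Pi+\cO(h_k^{1/2})$. Define $M^k$ by $VM^kV\T=\Pi\wt L^k\Pi$. The first claim follows from $\wt S^k=\wt X^k+\wt L^k-\cA\wt u^k$.

On each half-line, the function $x\mapsto\nu|x|-Y_{ij}x$ is either zero or a positive multiple of $|x|$. Hence (\ref{gap}) gives $\dist(\wt S^k,\mathcal S)=\cO(h_k)$, which proves the second claim.
\end{proof}

We need a version of Sturm's error bound \cite{Sturm} with polyhedral constraints; see also \cite{Lou}. Its proof uses Hoffman's theorem \cite{Hof}: the distance to a nonempty polyhedron is at most a constant times the violation of the linear system defining it.

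\begin{lemma}\label{sturm}
Let $r\ge1$, and let $\mathcal P\subset\mathbb S^r$ be a polyhedron meeting $\mathbb S^r_+$. On bounded subsets of $\mathbb S^r_+$,
\[
\dist(M,\mathcal P\cap\mathbb S^r_+)=\cO\big(\dist(M,\mathcal P)^{2^{1-r}}\big).
\]
If $\mathcal P$ contains a positive definite matrix, the exponent can be replaced by $1$.
\end{lemma}
\begin{proof}
Let $M'$ be the projection of $M$ onto $\mathcal P$, and put $\eta=\|M-M'\|$. If $r=1$, then $M'\ge0$ and the claim holds. If $M_0\in\mathcal P$ and $M_0\succeq cI$ with $c>0$, then $(cM'+\eta M_0)/(c+\eta)$ lies in $\mathcal P\cap\mathbb S^r_+$ and is within $\cO(\eta)$ of $M$.

In the remaining case, separation gives a nonzero $Q\succeq0$ with $\langle Q,\cdot\rangle\le0$ on $\mathcal P$. Let $z$ be a unit eigenvector of $Q$ for a positive eigenvalue. Then $z\T Mz=\cO(\eta)$, so $Mz=\cO(\eta^{1/2})$. The polyhedron $\mathcal P'=\{P\in\mathcal P:Pz=0\}$ has the same positive semidefinite elements as $\mathcal P$. The matrix $(I-zz\T)M(I-zz\T)$ is within $\cO(\eta^{1/2})$ of $M$ and, by Hoffman's theorem, of $\mathcal P'$. Induction on $r$, applied on $z^\perp$, finishes the proof.
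\end{proof}

The next lemma converts an error bound into rates. The recursion for $d_k$ is standard. The extra factor $1/k$ in the residual comes from the smoothness and strong convexity of the $X$-block.

\begin{lemma}\label{rates}
Suppose that $d_k=\cO(h_k^{1/q})$ with $q\ge2$. Then $w^k$ tends to some $w^\infty\in\Omega^*$, and $\|w^k-w^\infty\|_G\le2d_k$. If $q=2$, there is $\vartheta<1$ with $d_{k+1}\le\vartheta d_k$ for all $k$. If $q>2$, then
\[
d_k=\cO(k^{-1/(q-2)}),\qquad \rho_k=\cO(k^{-1-1/(q-2)}).
\]
\end{lemma}
\begin{proof}
By (\ref{fejer}), $d_{k+1}^2\le d_k^2-cd_k^q$ with $c>0$. This gives the contraction for $q=2$. For $q>2$, convexity of $x^{1-q/2}$ gives $d_{k+1}^{2-q}-d_k^{2-q}\ge c(q/2-1)$ as long as $d_{k+1}>0$, and the bound on $d_k$ follows. Also $\|w^j-w^k\|_G\le2d_k$ for $j\ge k$, which proves the claims on $w^\infty$.

To bound the residual, put $\Delta=e^k-e^{k+1}$, so that $\wt w^k-\wt w^{k+1}=\gamma e^k-\Delta$. Monotonicity of $\partial\phi$, together with strong convexity in $X$, gives
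\[
\langle\gamma e^k-\Delta,G\Delta\rangle\ge c'\|\wt X^k-\wt X^{k+1}\|^2
\]
for some $c'>0$. Therefore
\[
\omega_k^2:=\rho_k^2-\rho_{k+1}^2\ge\frac{2-\gamma}{\gamma}\|\Delta\|_G^2+\frac{2c'}{\gamma}\|\wt X^k-\wt X^{k+1}\|^2 .
\]
Thus $\rho_k$ is nonincreasing, and (\ref{rows}) gives $\wt\lambda^k-\wt\lambda^{k+1}=\cO(\omega_k)$.

Let $\ell_k=\mathcal L(\wt w^k)-F^*$. The $u$-component of $Ge^{k+1}$ is a subgradient of $\mathcal L(\cdot,\wt\lambda^{k+1})$ at $\wt u^{k+1}$. Testing it at $\wt u^k$, we obtain, with constants $K$ and $K'$,
\begin{align*}
\ell_k-\ell_{k+1}
&\ge\langle G(e^k-\Delta),\gamma e^k-\Delta\rangle-\tau\langle\wt\lambda^k-\wt\lambda^{k+1},\cA\wt u^k+\cA\wt u^{k+1}\rangle\\
&\ge\gamma\rho_k^2-K\rho_k\omega_k\ \ge\ \tfrac\gamma2\rho_k^2-K'\omega_k^2 .
\end{align*}
Moreover, $\ell_k=g(\wt u^k)-\tau\langle\wt\lambda^k-\lambda^*,\cA\wt u^k\rangle=\cO(h_k)$, which tends to zero. Summation gives $\sum_{i\ge j}\rho_i^2=\cO(h_j)$. Summing again over $j\ge k$ and using (\ref{fejer}) yields
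\[
\sum_{i\ge k}(i-k+1)\rho_i^2=\cO(d_k^2).
\]
Since $\rho_i$ is nonincreasing, $\rho_{2k+1}\le\rho_{2k}=\cO(d_k/k)$.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, the following hold for all admissible parameters and all starting points.
\begin{enumerate}
\item[(a)] If $n<3N/2$, then GR-PPA converges linearly for every $C$.
\item[(b)] For every $n$, it converges linearly for all $C$ outside a Lebesgue null set that depends only on $n,\nu,\mu$.
\item[(c)] For every $C$, with $q=2^{\max\{r,2\}}$ and $r$ bounded as in Lemma \ref{nullity},
\[
\|w^k-w^\infty\|=\cO(k^{-1/(q-2)}),\qquad
\rho_k+\|\cA\wt u^k\|+|F(\wt u^k)-F^*|=\cO(k^{-1-1/(q-2)}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $r=0$, Lemma \ref{reduce} gives $d_k=\cO(h_k^{1/2})$. If $r\ge1$, that lemma and Hoffman's theorem give $\dist(M^k,\mathcal P)=\cO(h_k^{1/2})$, so $d_k=\cO(h_k^{1/2^r})$ by Lemma \ref{sturm}. Part (a) now follows from Lemmas \ref{nullity} and \ref{rates}. So does (c), because $\cA\wt u^k$ and $F(\wt u^k)-F^*=g(\wt u^k)-\langle Y,\cA\wt u^k\rangle$ are $\cO(\rho_k)$ by (\ref{fejer}) and (\ref{rows}).

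For (b) we use the usual dimension count for generic strict complementarity; compare \cite{DIL}. Let $\mathcal N(Y)$ be the normal cone at $Y$ of the set
\[
\mathcal Y=\{Y:|Y_{ij}|\le\nu\ \ \forall\,i,j\}\cap\{Y:Y\succeq-\mu I\}.
\]
The origin is interior to both sets, so $\mathcal N(Y)=\mathcal S-V\mathbb S^r_+V\T$. By (\ref{kkt}), $X^*\in\mathcal N(Y)$. Relative interiors of convex sets add. Hence, if $X^*$ is in the relative interior of $\mathcal N(Y)$, then either $r=0$ or $\mathcal P$ contains a positive definite matrix. In both cases $d_k=\cO(h_k^{1/2})$ and convergence is linear.

The graph of $\mathcal N$ is semialgebraic, and $(Y,X)\mapsto Y+X$ maps it bijectively onto $\mathbb S^n$. Its dimension is therefore $\dim\mathbb S^n$. Partition $\mathcal Y$ according to $\dim\mathcal N(Y)$. Over each part, replacing the fibers by their relative boundaries lowers the dimension. So the pairs with $X$ in the relative boundary of $\mathcal N(Y)$ form a semialgebraic set of dimension less than $\dim\mathbb S^n$. The image of its part with $X\succ0$ under $(Y,X)\mapsto X^{-1}-Y$ is a null set, and it contains all remaining matrices $C$.
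\end{proof}

\subsection{A criterion for slow convergence}

Inequality (\ref{key}) also gives lower bounds if $w$ is chosen on a curve along which $g$ is very flat. A slowest curve is used for alternating projections in \cite{OSW}, through explicit formulas for the iteration. The argument below needs no such formulas, and so it covers every $G$.

\begin{lemma}\label{slow}
Let $w^*\in\Omega^*$, $q>2$ and $\|v\|_G=1$. Assume the following.
\begin{enumerate}
\item[(i)] For real $\delta$ near zero there are feasible points $u(\delta)$ with $g(u(\delta))=\cO(|\delta|^q)$ and
\[
w(\delta):=(u(\delta),\lambda^*)=w^*+\delta v+\cO(\delta^2).
\]
\item[(ii)] $\dist_G(w^k-w^*,\mathbb Rv)=\cO(h_k^{2/q})$, uniformly in $k$ and in $\|w^0-w^*\|_G\le1$.
\end{enumerate}
Then for each $\chi\in(0,1]$ there is $R_\chi>0$ with the following property. If
\[
0<\|w^0-w^*\|_G\le R_\chi\quad\text{and}\quad|\langle w^0-w^*,Gv\rangle|\ge\chi\|w^0-w^*\|_G,
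\]
then $\|w^k-w^*\|_G\ge ck^{-1/(q-2)}$ for some $c>0$ and all $k\ge1$. The union over $\chi$ of these sets of starting points has density one at $w^*$.
\end{lemma}
\begin{proof}
Put $R=\|w^0-w^*\|_G$ and $\delta_k=\langle w^k-w^*,Gv\rangle$. Replacing $v$ by $-v$ if necessary, assume $\delta_0\ge\chi R$. Let $\theta=1/12$. Choose $a>0$ and then $\bar\delta\in(0,1]$ such that, for $0<\delta\le\bar\delta$,
\begin{gather*}
g(u(\delta))\le a\delta^q\le\theta^2\delta^2,\qquad \|w(\delta)-w^*-\delta v\|_G\le\theta\delta,\\
h_k\le25a\delta^q\ \Longrightarrow\ \|w^k-w^*-\delta_kv\|_G\le\theta\delta .
\end{gather*}
Take $R\le\bar\delta$, so that $\delta_k\le\bar\delta$ for all $k$. Call $k$ \emph{good} if $\delta_k>0$ and $\|w^k-w^*-\delta_kv\|_G\le2\theta\delta_k$.

We first show that a good index exists when $R$ is small. Since $\sum h_k\le R^2$, some $k\le R^{1-q/2}$ has $h_k\le R^{1+q/2}$. By (ii), $\|w^k-w^*-\delta_kv\|_G=o(R)$ as $R\to0$. Sum (\ref{key}) up to this index with $w=w(\delta)$ and $\delta=R/\chi$. The terms $2\gamma g(u(\delta))$ add up to $\cO(R^{1+q/2})=o(R^2)$, so
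\[
\|w^k-w^*-\delta v\|_G^2\le\|w^0-w^*-\delta v\|_G^2+o(R^2).
\]
Expanding gives $2\delta\delta_k\ge2\delta\delta_0-R^2-o(R^2)$, and hence $\delta_k\ge\chi R/2-o(R)$. These estimates are uniform for fixed $\chi$. Thus $k$ is good whenever $R$ is at most some $R_\chi>0$.

Next let $k$ be any good index. Put $\delta=\delta_k$ and $T=\lceil\theta^2\delta^{2-q}/a\rceil$, so that
\[
\theta^2\delta^2\le Ta\delta^q\le2\theta^2\delta^2 .
\]
We have $\|w^k-w(\delta)\|_G\le3\theta\delta$. For $k\le i\le k+2T$, inequality (\ref{key}) therefore gives
\[
\|w^i-w(\delta)\|_G^2+\sum_{l=k}^{i-1}h_l\le9\theta^2\delta^2+8Ta\delta^q\le25\theta^2\delta^2 .
\]
Hence $\delta_i\ge\delta-6\theta\delta=\delta/2$ throughout this range. Moreover, some $k'\in[k+T,k+2T)$ has $h_{k'}\le25a\delta^q$. This index is good, because $\theta\delta\le2\theta\delta_{k'}$.

Repeating the argument produces good indices $k_0<k_1<\cdots$. If $j\ge1$ and $k_j\le k\le k_{j+1}$, then
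\[
\|w^k-w^*\|_G\ge\delta_{k_{j-1}}/4,\qquad k\ge k_j-k_{j-1}\ge\theta^2\delta_{k_{j-1}}^{2-q}/a .
\]
So $\|w^k-w^*\|_G\ge\frac14(144ak)^{-1/(q-2)}$ for $k\ge k_1$, and monotonicity covers smaller $k$.

Finally, in a sufficiently small ball about $w^*$, the excluded points satisfy $|\delta_0|<\chi R$. The volume fraction of this cone tends to zero with $\chi$.
\end{proof}

\section{Worst-case examples}

For an integer $m\ge1$, define
\begin{equation}\label{nm}
n_m=\begin{cases}m\lceil N\rceil+(2m-1)\lceil N/2\rceil,&\mu\ge3\nu,\\ 12m,&\mu<3\nu.\end{cases}
\end{equation}
In both cases $n_m\le(2N+8)m$. In this section we fix $m$ and $n\ge n_m$.

\subsection{Test problems}

We first build a chain of repeated squarings, in the spirit of Sturm's example \cite{Sturm}, and then realize it inside (\ref{prob}). The difficulty is that, by (\ref{cone}), every off-diagonal position with $|Z_{ij}|<\nu$ imposes an equation on $L$. Thus $|Z_{ij}|$ must equal $\nu$ wherever $L$ is to move freely, while $Z$ must stay positive semidefinite and have a large kernel. For this reason we use a chain in which only diagonal entries of $M$ move.

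Split $3m-1$ indices into $m$ blocks, the last of size two and the others of size three. View $M\in\mathbb S^{3m-1}_+$ as the Gram matrix of vectors $(a_j,b_j,c_j)$ for $j<m$ and $(p_m,c_m)$. For $j<m$, put
\[
p_j=a_j+b_j,\qquad z_j=a_j-b_j .
\]
For real $x$ near zero, set
\[
y_m=1+x,\qquad \frac1{y_{j-1}}=3-y_j-\frac1{y_j}=1-\frac{(y_j-1)^2}{y_j}\quad(j=m,\dots,2).
\]
Then $y_j=1+\cO(|x|^{2^{m-j}})$. Let $\mathbf e_1,\dots,\mathbf e_m,\mathbf f_1,\dots,\mathbf f_{m-1}$ be orthonormal, and put $\mathbf f_0=0$ and $y_0=1$. Define $M(x)\succeq0$ by the vectors
\[
p_j=\sqrt{y_j}\,\mathbf e_j,\qquad z_j=\sqrt{y_j}\,\mathbf f_j\ \ (j<m),\qquad
c_j=\frac{\mathbf e_j}{\sqrt{y_j}}+\frac{\mathbf f_{j-1}}{\sqrt{y_{j-1}}} .
\]
Its nonzero off-diagonal entries are $\langle p_m,c_m\rangle=1$ and
\[
\langle a_j,c_j\rangle=\langle b_j,c_j\rangle=\langle a_j,c_{j+1}\rangle=-\langle b_j,c_{j+1}\rangle=\tfrac12\quad(j<m).
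\]
They do not depend on $x$. The trace of block $j$ is $3$ for $j\ge2$, and the trace of block $1$ is $y_1+1/y_1=2+\cO(x^{2^m})$. With $M^*=M(0)$, we have
\begin{equation}\label{tangent}
M(x)=M^*+xB+\cO(x^2),
\end{equation}
where $B$ equals $\operatorname{Diag}(1,-1)$ on the last block and is zero elsewhere.

Say that a symmetric matrix $\Delta$ is \emph{$\eta$-feasible} if the following hold: its entries between different blocks have absolute value at most $\eta$; its off-diagonal entries within a block are at least $-\eta$; and the sum of all entries of each diagonal block is at most $\eta$.

\begin{lemma}\label{chain}
Let $M\succeq0$ and $\eta\ge0$ range over bounded sets. If $M-M^*$ is $\eta$-feasible, then
\begin{equation}\label{valley}
M=M^*+xB+\cO(\eta^{2^{1-m}})\quad\text{for some }x=\cO(\eta^{2^{-m}}).
\end{equation}
\end{lemma}
\begin{proof}
Let $a_j,b_j,c_j,p_j,z_j$ now be Gram vectors of $M$. Put $\eta_j=\eta^{2^{-j}}$, $z_0=0$, $\iota_1=0$, and $\iota_j=1$ for $j\ge2$. Up to errors $\cO(\eta)$, the hypothesis gives
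\begin{gather}
\|p_j+c_j\|^2\le4+\iota_j,\quad\langle p_j,c_j\rangle\ge1,\quad
\langle c_j,z_{j-1}\rangle=\iota_j,\quad\langle p_j,z_{j-1}\rangle=0,\label{c1}\\
\|z_j\|^2\le\|p_j\|^2,\quad|\langle z_j,c_j\rangle|\le\langle p_j,c_j\rangle-1,\quad
\langle z_j,z_{j-1}\rangle=0\qquad(j<m).\label{c2}
\end{gather}
Assume inductively that $\|z_{j-1}\|^2\le\iota_j+\cO(\eta_{j-1})$, which is true for $j=1$. By (\ref{c1}),
\[
0\le\|c_j-p_j-z_{j-1}\|^2
=\|p_j+c_j\|^2-4\langle p_j,c_j\rangle-2\langle c_j-p_j,z_{j-1}\rangle+\|z_{j-1}\|^2\le\cO(\eta_{j-1}).
\]
Since the sum is nonnegative, each one-sided estimate used in it is tight up to $\cO(\eta_{j-1})$:
\begin{equation}\label{c3}
\big(\|p_j+c_j\|^2,\ \langle p_j,c_j\rangle,\ \|z_{j-1}\|^2\big)=(4+\iota_j,\ 1,\ \iota_j)+\cO(\eta_{j-1}).
\end{equation}
Also $c_j-p_j-z_{j-1}=\cO(\eta_j)$. Taking inner products with $p_j$, and with $z_j$ when $j<m$, gives
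\[
\|p_j\|^2=1+\cO(\eta_j),\qquad\langle p_j,z_j\rangle=\cO(\eta_j).
\]
The first inequality in (\ref{c2}) continues the induction.

By (\ref{c3}), $\|c_j\|^2=2+\iota_j-\|p_j\|^2+\cO(\eta_{j-1})$. For $j<m$, (\ref{c2}) gives $\langle z_j,c_j\rangle=\cO(\eta_{j-1})$, and (\ref{c3}) at $j+1$ gives $\|z_j\|^2=1+\cO(\eta_j)$. Thus block $j$ of $M-M^*$ is $\cO(\eta_j)$ for every $j<m$. The last block is $\operatorname{Diag}(x,-x)+\cO(\eta_{m-1})$, where $x=\|p_m\|^2-1=\cO(\eta_m)$.
\end{proof}

When $\mu<3\nu$, we add one index to the last block and extend $M(x)$, $M^*$ and $B$ by a zero row and column.

\begin{lemma}\label{embed}
There are a matrix $Z\in\mathbb S^n$ satisfying (\ref{Z}), a basis matrix $V$ of $\ker Z$, and a symmetric set $E$ of off-diagonal positions with the following properties.
\begin{enumerate}
\item[(a)] $|Z_{ij}|=\nu$ at every off-diagonal position outside $E$.
\item[(b)] The entries of $V(M(x)-M^*)V\T$ on $E$ are $\cO(x^{2^m})$.
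\item[(c)] Let $M\succeq0$ and $\eta\ge0$ be bounded, and put $H=V(M-M^*)V\T$. Suppose that, for $(i,j)\in E$, we have $H_{ij}\ge-\eta$ if $Z_{ij}>-\nu$, and $H_{ij}\le\eta$ if $Z_{ij}<\nu$. Then (\ref{valley}) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat $n=n_m$. For larger $n$, append a diagonal block $(\mu+\nu)I$ to $Z$ and zero rows to $V$, and put all new off-diagonal positions in $E$. We take $Z$ and $V$ block diagonal, with one block for each block of $M$. All positions between different blocks belong to $E$.

\emph{Case $\mu\ge3\nu$.} Here $N\ge5$. Put
\[
t=\lceil N/2\rceil,\qquad\beta=N-t,\qquad t_0=\lceil\beta\rceil,\qquad
\zeta=\frac{t_0t/\beta-(N-1)}{t_0-1}.
\]
Then $2\le\beta\le t<\beta+2$. Since $t_0\ge\beta$, we have $\zeta\ge(1-\beta)/(t_0-1)\ge-1$. Also $\zeta<1$, because $t(t_0-\beta)/\beta<2\le t_0+\beta-2$.

For a block of $M$ of size $l\in\{2,3\}$, take a center $I_0$ of $t_0$ coordinates and leaves $I_1,\dots,I_l$ of $t$ coordinates each. Let $Z/\nu$ have diagonal entries $N-1$ and the following off-diagonal entries:
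\[
\begin{array}{c|c|c|c}
\text{within the center}&\text{within a leaf}&\text{center to leaf}&\text{between two leaves}\\\hline
\zeta&-1&-1&\beta/t
\end{array}
\]
Put the positions of the first and last kinds in $E$. This gives (a).

Vectors supported on one group and having sum zero are eigenvectors of $Z/\nu$, with the positive eigenvalue $N$ or $N-1-\zeta$. On a vector with constant value $x_i$ on $I_i$, the quadratic form of $Z/\nu$ equals
\[
\frac t\beta\Big(\beta\sum_{i=1}^lx_i-t_0x_0\Big)^2 .
\]
So (\ref{Z}) holds, and the vectors $(\beta/t_0)\mathbf 1_{I_0}+\mathbf 1_{I_i}$, $i=1,\dots,l$, form a basis of the kernel of this block. We take them as columns of $V$. The total order is $mt_0+(3m-1)t=n_m$.

An entry of $V\Delta V\T$ between two different leaves, in the same block or not, is the corresponding off-diagonal entry of $\Delta$. An entry within a center is $(\beta/t_0)^2$ times the sum of the entries of that block of $\Delta$. The matrix $M(x)-M^*$ is diagonal with block traces $\cO(x^{2^m})$, so (b) follows. Since $\zeta<1$, $\beta/t>-1$, and $Z$ vanishes between blocks, the hypothesis of (c) makes $M-M^*$ an $\cO(\eta)$-feasible matrix. Lemma \ref{chain} applies.

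\emph{Case $\mu<3\nu$.} For each block take four groups of three coordinates. Let $Z/\nu$ have diagonal entries $N-1$, entries $1$ between different groups, and off-diagonal entries $\zeta=(4-N)/2\in(-1,1)$ within a group. Put the positions of the last kind in $E$, so that (a) holds.

Vectors of sum zero on one group have the positive eigenvalue $N-1-\zeta$. On vectors with constant value $x_i$ on group $i$, the form is $9(\sum x_i)^2$. Thus (\ref{Z}) holds, and we may take the rows of this block of $V$ on the four groups to be
\[
(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).
\]
The four within-group values of $V\Delta V\T$ form an invertible linear function of the trace and the three off-diagonal entries of the block of $\Delta$. This proves (b).

On $E$ we have $|Z_{ij}|<\nu$, and the blocks of $V$ have full column rank. So the hypothesis of (c) implies that all off-diagonal entries and all block traces of $M-M^*$ are $\cO(\eta)$. The added diagonal entry is nonnegative. Deleting its row and column therefore leaves an $\cO(\eta)$-feasible matrix, to which Lemma \ref{chain} applies. Since $\tr B=0$, the trace of the last block then shows that the added entry is $\cO(\eta^{2^{1-m}})$.
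\end{proof}

We can now define the covariance matrix. Let $S^\circ$ be zero on $E$ and equal to $Z_{ij}/\nu$ at the other off-diagonal positions. Choose its diagonal so large that $X^\circ=S^\circ-VM^*V\T\succ0$. For a small $\kappa>0$, put
\begin{equation}\label{C}
(X^*,S^*,L^*)=\kappa(X^\circ,S^\circ,VM^*V\T),\qquad C=(X^*)^{-1}-Z+\mu I\succ0 .
\end{equation}
Then $Y=Z-\mu I$, and (\ref{kkt}) holds by Lemma \ref{embed}(a). Hence $w^*=(X^*,S^*,L^*,-Y/\tau)$ is a saddle point, with dual slack matrix $Z$. We replace $V$ by $\sqrt\kappa\,V$, so that $w^*=W(M^*)$. Lemma \ref{embed} remains valid, and $C$ does not depend on the parameters of the algorithm.

\subsection{Exact convergence rates}

\begin{theorem}\label{lower}
Let $\nu,\mu>0$, $m\ge1$, $n\ge n_m$ and $q=2^{m+1}$. For the matrix $C\succ0$ in (\ref{C}), problem (\ref{prob}) has a unique saddle point $w^*$. For every admissible choice of parameters, there is a set of starting points of density one at $w^*$ from which
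\[
\|w^k-w^*\|=\Theta(k^{-1/(q-2)}),\qquad
\|L^k-L^*\|=\Theta(k^{-1/(q-2)}),\qquad
\rho_k=\Theta(k^{-1-1/(q-2)}).
\]
The upper bounds hold from every starting point.
\end{theorem}
\begin{proof}
Since $S^*$ vanishes on $E$, the matrices $X^*+VMV\T$ and $V(M-M^*)V\T$ agree there. By (\ref{cone}), Lemma \ref{embed}(c) thus applies with $\eta=\dist(X^*+VMV\T,\mathcal S)$. The case $\eta=0$ gives $\Omega^*=\{w^*\}$.

Put $\hat v=(0,VBV\T,VBV\T,0)\ne0$. Applying Lemma \ref{embed}(c) to the matrices $M^k$ of Lemma \ref{reduce}, with $\eta=\cO(h_k^{1/2})$, gives
\[
w^k-w^*=x_k\hat v+\cO(h_k^{2/q}),\qquad x_k=\cO(h_k^{1/q}),
\]
uniformly over bounded sets of starting points. Lemma \ref{rates} now yields the upper bounds. Moreover, condition (ii) of Lemma \ref{slow} holds with $v=\hat v/\|\hat v\|_G$.

To check condition (i), put $H=V(M(x)-M^*)V\T$. Let $H_E$ agree with $H$ on $E$ and vanish elsewhere. For small $|x|$, the point
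\[
u=(X^*-H_E,\ S^*+H-H_E,\ L^*+H)
\]
is feasible. Its $S$-component has the sign pattern of $S^*$, and its $L$-component is $VM(x)V\T$. The last two terms of (\ref{gap}) therefore vanish, and Lemma \ref{embed}(b) gives
\[
g(u)=\psi(X^*-H_E)=\cO(\|H_E\|^2)=\cO(x^q).
\]
By (\ref{tangent}), $(u,\lambda^*)=w^*+x\hat v+\cO(x^2)$. So (i) holds with $\delta=x\|\hat v\|_G$, and Lemma \ref{slow} gives the lower bound on $d_k$.

For such a run, choose a fixed integer $K$ so large that $d_{Kk}\le d_k/2$ for all $k\ge1$. Since the residual is nonincreasing, $d_k\le d_{Kk}+\gamma Kk\rho_k$. This proves the lower bound on $\rho_k$.

Finally, (\ref{fejer}) gives $h_k=\cO(d_k\rho_k)=o(d_k^2)$. By Lemma \ref{reduce},
\[
w^k-w^*=(0,\,L^k-L^*,\,L^k-L^*,\,0)+o(d_k),
\]
so $\|L^k-L^*\|$ has the same order as $d_k$.
\end{proof}

\begin{theorem}\label{threshold}
Let $\mu\ge3\nu>0$, and fix any admissible parameters. Let $n_*$ be the least dimension in which GR-PPA fails to converge linearly on (\ref{prob}) for some $C\succeq0$ and some starting point. Then
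\[
\lceil3N/2\rceil\le n_*\le\lceil N\rceil+\lceil N/2\rceil\le\lceil3N/2\rceil+1 .
\]
If $\mu/\nu$ is an integer, then $n_*=\lceil3+3\mu/(2\nu)\rceil$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{upper}(a) with Theorem \ref{lower} for $m=1$. For integer $N$, we have $N+\lceil N/2\rceil=\lceil3N/2\rceil$.
\end{proof}

For the weights of \cite{BLDL} we have $N=12$ and $n_m=24m-6$. Table 1 lists the resulting orders. Its first row holds for every $C$ and every starting point. The other rows are attained by the examples of Theorem \ref{lower}.

\begin{center}
\begin{tabular}{cccc}
\hline
Dimension&$m$&Error $d_k$&Residual $\rho_k$\\
\hline
$n\le17$&--&linear&linear\\
$n\ge18$&1&$k^{-1/2}$&$k^{-3/2}$\\
$n\ge42$&2&$k^{-1/6}$&$k^{-7/6}$\\
$n\ge66$&3&$k^{-1/14}$&$k^{-15/14}$\\
$n\ge90$&4&$k^{-1/30}$&$k^{-31/30}$\\
\hline
\end{tabular}

\medskip
{\small Table 1: Proved orders of convergence for $(\nu,\mu)=(0.005,0.05)$.}
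\end{center}

\begin{remark}
Fix the weights and admissible parameters. Let $\alpha_n$ be the supremum of all $\alpha$ such that $d_k=\cO(k^{-\alpha})$ for every $C\in\mathbb S^n_+$ and every starting point. For $n\ge2N+8$, Theorems \ref{upper} and \ref{lower} give
\[
\frac1{2^n-2}\le\alpha_n\le\frac1{2^{\lfloor n/(2N+8)\rfloor+1}-2}.
\]
Thus $\alpha_n=2^{-\Theta(n)}$. Likewise, the residual bound $o(1/k)$ cannot be replaced by $\cO(k^{-1-\alpha})$ with one $\alpha>0$ for all $n$.
\end{remark}

\begin{remark}
Along the slow runs, $\|L^k-L^*\|=\Theta(\rho_k^{1/(q-1)})$. In the last row of Table 1, which includes the dimension $n=100$ of \cite{BLDL}, each further correct digit of the low-rank component asymptotically costs $31$ digits of the residual. A small residual is therefore weak evidence that this component is accurate.
\end{remark}

\section{Concluding remarks}

On the LVGGMS problem, the ergodic guarantee of GR-PPA improves to a non-ergodic $o(1/k)$ residual for all data. It improves to linear convergence for all data below a dimension threshold, which we located to within one when $\mu\ge3\nu$. For fixed weights, the worst-case exponent of the error is exponentially small in $n$. No fixed positive definite proximal matrix and no fixed relaxation factor in $(0,2)$ removes this obstruction.

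Three questions remain. First, we have not determined the constant in $2^{-\Theta(n)}$. For $n=100$ and the weights of \cite{BLDL}, Lemma \ref{nullity} gives $r\le45$, so our bounds are $1/(2^{45}-2)\le\alpha_{100}\le1/30$. Second, the lower bounds concern starting points near the solution. We have not proved them for a prescribed distant point such as $(I,4I,3I,0)$. Third, the covariance matrices with sublinear convergence form a null set, which agrees with the experiments on random data. It would be useful to know how the linear rate deteriorates as $C$ approaches this set.

\begin{thebibliography}{99}\small

\bibitem{BLDL} J. Bai, J. Li, P. Dai, J. Li, General parameterized proximal point algorithm with applications in statistical learning, arXiv:1812.03763.

\bibitem{BZL} J. Bai, H. Zhang, J. Li, A parameterized proximal point algorithm for separable convex optimization, arXiv:1812.03759.

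\bibitem{BC} B. Bukh, C. Cox, Nearly orthogonal vectors and small antipodal spherical codes, Israel J. Math. 238 (2020).

\bibitem{CPW} V. Chandrasekaran, P.A. Parrilo, A.S. Willsky, Latent variable graphical model selection via convex optimization, Ann. Statist. 40 (2012).

\bibitem{DY} D. Davis, W. Yin, Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017).

\bibitem{DIL} D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016).

\bibitem{DLW} D. Drusvyatskiy, G. Li, H. Wolkowicz, A note on alternating projections for ill-posed semidefinite feasibility problems, Math. Program. 162 (2017).

\bibitem{GYerg} G. Gu, J. Yang, On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities, arXiv:1905.06030.

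\bibitem{GY} G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020).

\bibitem{Hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

\bibitem{Jiang} X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.

\bibitem{KJY} S. Kang, X. Jiang, H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, arXiv:2503.20142.

\bibitem{KY} S. Kang, H. Yang, Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449.

\bibitem{Lou} B.F. Louren\c{c}o, Amenable cones: error bounds without constraint qualifications, Math. Program. 186 (2021).

\bibitem{MXZ} S. Ma, L. Xue, H. Zou, Alternating direction methods for latent variable Gaussian graphical model selection, Neural Comput. 25 (2013).

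\bibitem{OSW} H. Ochiai, Y. Sekiguchi, H. Waki, Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis, arXiv:2401.15276.

\bibitem{Sturm} J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000).

\bibitem{Tan} S. Tanigawa, Singularity degree of the positive semidefinite matrix completion problem, SIAM J. Optim. 27 (2017).

\bibitem{Welch} L.R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974).

\bibitem{ZS} Z. Zhou, A.M.-C. So, A unified approach to error bounds for structured convex optimization problems, Math. Program. 165 (2017).

\end{thebibliography}

\end{document}
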